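\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[authoryear,sort]{natbib}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sg}{\mathrm{Sg}}

\title{Minimizing the number of leaves of vertex-ranked minimum spanning trees, with and without tree-additive distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{KL2017a} showed that a vertex-ranked minimum spanning tree (VRMST) with the fewest leaves can be computed in $O(n^{2}\log n)$ time if the distances between the $n$ taxa are tree-additive, and left the case of other distances open. We strengthen their theorem and settle the open case. Given random access to distances that are additive in a tree of maximum degree $\Delta$, we construct in $O(n\Delta\log_{\Delta}n)$ time a single VRMST that minimizes both the number of leaves and the maximum degree. The time is $O(n\log n)$ for bounded $\Delta$ and $O(n^{2})$ for every $\Delta$, and neither bound can be improved in the worst case. For arbitrary distances we construct a VRMST with the fewest leaves in $O(n^{2k+2})$ time, where $k$ is the optimal number of leaves. Deciding whether $k$ leaves suffice is NP-complete, and W[P]-complete with parameter $k$, even for metrics that are arbitrarily close to being tree-additive. Under the strong exponential time hypothesis, the exponent $2k+2$ cannot be lowered below $2k-5$ for any fixed $k\geq 4$.
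\end{abstract}

\section{Introduction}
Distance-based methods infer a phylogenetic tree from the pairwise distances between $n$ observed taxa. One such method is Chow-Liu grouping (CLGrouping; \cite{Choi2011}). It starts from a minimum spanning tree (MST) of the taxa. Each internal vertex of the MST forms a vertex group with its neighbors, and each group is replaced by a small phylogenetic tree. An MST with few leaves therefore divides the work into many groups, and an MST with small maximum degree keeps every group small.

\cite{KL2017a} observed that CLGrouping can fail if ties between distances are broken arbitrarily. They repaired the method by breaking ties with a ranking of the taxa, and called the resulting trees vertex-ranked MSTs (VRMSTs). Their main theorem states that, for tree-additive distances, a VRMST with the minimum number of leaves (MLVRMST) is obtained by ranking the vertices in increasing order of $\delta_{\max}$, the largest degree that a vertex has in any MST. Their algorithm takes $O(n^{2}\log n)$ time; see also the journal version \citep{KL2017b}. They note that the problem might not be solvable in polynomial time for other distances. This case matters, because distances that are estimated from sequences are rarely additive. We know of no later work on it. Leaf minimization has been studied for graph search trees, which are a different family of spanning trees defined by vertex orders \citep{Beisegel2026}.

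We first improve the conclusion and the running time of the theorem for tree-additive distances. We show that one VRMST minimizes the number of leaves and the maximum degree simultaneously. In contrast, ranking by $\delta_{\max}$ can give a vertex of degree $\sqrt{n-1}$ when maximum degree three is possible. Given random access to the distance matrix, we find such a VRMST in $O(n\Delta\log_{\Delta}n)$ time, where $\Delta$ is the maximum degree of the phylogenetic tree (Theorem \ref{thm:additive}). Our algorithm begins by recovering the phylogenetic tree with the method of \cite{Brodal2001}. By a query bound of \cite{Bastide2023}, its running time is optimal when $\Delta\geq3$ and $n$ is large in terms of $\Delta$.

We then remove the assumption of additivity. We show that a VRMST is determined by its vertex degrees, and that a greedy procedure recognizes the degree vectors of VRMSTs. This gives an $O(n^{2k+2})$ time algorithm for arbitrary distances, where $k$ is the optimal number of leaves (Theorem \ref{thm:general}). The restriction to vertex-ranked trees is essential here: if all MSTs are allowed, then the case $k=2$ already contains the Hamiltonian path problem.

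Finally, we show that the dependence on $k$ is unavoidable under standard assumptions (Theorem \ref{thm:hard}). The decision problem is NP-complete and W[P]-complete, even if all distances lie in $[1,1+\varepsilon]$. Under the strong exponential time hypothesis, the exponent $2k+2$ is within seven of the best possible for each $k\geq4$.

\section{Terminology}
A \emph{distance graph} $G=(V,E)$ is a complete graph on $n\geq3$ vertices in which each edge $\{u,v\}$ has a real weight $d(u,v)$. The weights are stored in a matrix. Reading an entry, comparing two numbers, and performing an arithmetic operation each take constant time.

A \emph{phylogenetic tree} $T$ is a tree with positive edge lengths whose vertices are either labeled or hidden. Labeled vertices may be internal. The distances are \emph{additive} in $T$ if $V$ is the set of labeled vertices and $d(u,v)$ is the length of the path between $u$ and $v$ in $T$. In this case we also write $d$ for path lengths involving hidden vertices. We require hidden vertices to have degree at least three, since other hidden vertices can be deleted or suppressed without changing $G$. Thus $T$ has fewer than $2n$ vertices, and its maximum degree $\Delta$ satisfies $2\leq\Delta\leq n$.

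A \emph{ranking} is a bijection $\R:V\to\{1,\dots,n\}$. We say that $u$ precedes $v$ if $\R(u)<\R(v)$.

\begin{definition}[\citealp{KL2017a}]
Given a ranking $\R$, order the edges $\{u,v\}$ of $G$ lexicographically by the triples
$$\bigl(d(u,v),\ \min\{\R(u),\R(v)\},\ \max\{\R(u),\R(v)\}\bigr).$$
Let $M_{\R}$ be the tree that Kruskal's algorithm builds from this order. A \emph{VRMST} is a tree of the form $M_{\R}$, and an \emph{MLVRMST} is a VRMST with the fewest leaves.
\end{definition}

We use three standard facts. The tree $M_{\R}$ contains the first edge of every cut. It is the unique MST for any weights that increase strictly along the edge order. It can be computed in $O(n^{2})$ time by Prim's algorithm.

The \emph{excess} of a vertex $v$ in a tree $M$ is $\max\{\deg_{M}(v)-2,0\}$. As the degrees sum to $2n-2$, the number of leaves of $M$ is two more than the total excess.

\section{Relating a VRMST to its vertex degrees}
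The following description of VRMSTs holds for arbitrary weights.

\begin{lemma}\label{lem:lex}
Let $\R$ list the vertices in the order $v_{1},\dots,v_{n}$. Then $M_{\R}$ is the unique MST $M$ of $G$ for which $(\deg_{M}(v_{1}),\dots,\deg_{M}(v_{n}))$ is lexicographically largest.
\end{lemma}

\begin{proof}
Define $d'(v_{i},v_{j})=d(v_{i},v_{j})-\eta(n^{-i}+n^{-j})$. Choose $\eta>0$ so small that all strict inequalities between weights of edges, and between weights of spanning trees, are preserved. For $i<j$, the number $n^{-i}+n^{-j}$ decreases strictly as the pair $(i,j)$ increases lexicographically. Hence $d'$ increases strictly along the edge order, and $M_{\R}$ is the unique spanning tree that minimizes
$$d'(M)=d(M)-\eta\sum_{i=1}^{n}n^{-i}\deg_{M}(v_{i}).$$
It is therefore the unique MST of $G$ that maximizes the sum on the right. The degrees are less than $n$, so they are the digits of this sum in base $n$. Comparing two such sums is the same as comparing the degree vectors lexicographically.
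\end{proof}

\section{Relating the VRMSTs to the phylogenetic tree}
In this section and the next one, the distances are additive in a phylogenetic tree $T$.

\subsection{Replacing rankings by independent local choices}
For a vertex $v$ of $T$, let $\rho(v)$ be the distance from $v$ to a nearest labeled vertex. Given a ranking $\R$, the \emph{surrogate} $\Sg_{\R}(v)$ is the first of the labeled vertices that are nearest to $v$.

\begin{definition}
A neighbor $u$ of a hidden vertex $h$ is \emph{tight} for $h$ if $\rho(h)=d(h,u)+\rho(u)$. A \emph{selection} $\sigma$ assigns a tight neighbor $\sigma(h)$ to each hidden vertex $h$.
\end{definition}

Every hidden vertex has a tight neighbor, namely the next vertex on the path to a nearest labeled vertex. Since $\rho(\sigma(h))<\rho(h)$, following $\sigma$ from any vertex $v$ ends at a labeled vertex, which we denote by $\Sg_{\sigma}(v)$. The \emph{cell} of a labeled vertex $l$ is $C_{\sigma}(l)=\{v:\Sg_{\sigma}(v)=l\}$. The cells partition $T$ into subtrees, and contracting them gives a tree $M_{\sigma}$ on $V$.

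Define the \emph{load} of a vertex by $\omega(l)=\deg_{T}(l)$ if $l$ is labeled, and $\omega(h)=\deg_{T}(h)-2$ if $h$ is hidden. Every load is at least one. The load of a set is the sum of the loads of its vertices. A cell with $c$ vertices contains $c-1$ hidden vertices and $c-1$ edges, so
\begin{equation}\label{eq:degree}
\deg_{M_{\sigma}}(l)=\omega(C_{\sigma}(l)).
\end{equation}

Part $(i)$ of the next lemma restates Lemma 1 of \cite{KL2017a}, which adapts Lemma 8 of \cite{Choi2011}. We include a short proof. Part $(ii)$ is the converse, and allows us to optimize over selections instead of rankings.

\begin{lemma}\label{lem:selection}
The VRMSTs of $G$ are exactly the trees $M_{\sigma}$. More precisely:
\begin{enumerate}[(i)]
\item For each ranking $\R$ there is a selection $\sigma$ with $\Sg_{\sigma}=\Sg_{\R}$ and $M_{\sigma}=M_{\R}$.
\item For each selection $\sigma$ there is a ranking $\R$ with $M_{\R}=M_{\sigma}$. Given $T$, $\rho$ and $\sigma$, it can be computed in $O(n)$ time.
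\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$. Let $u$ lie on the path from $v$ to $s=\Sg_{\R}(v)$. Every labeled vertex $l$ satisfies
$$d(u,l)-d(u,s)\geq d(v,l)-d(v,s)\geq0.$$
So $s$ is nearest to $u$, and every labeled vertex that is nearest to $u$ is also nearest to $v$. It follows that $\Sg_{\R}(u)=s$. Let $\sigma(h)$ be the vertex after $h$ on the path from $h$ to $\Sg_{\R}(h)$. Then $\sigma$ is a selection and $\Sg_{\sigma}=\Sg_{\R}$.

Consider an edge $\{u,v\}$ of $T$ between two cells. Removing it splits $V$ into two sides. Cells are connected, so $\Sg_{\R}(u)$ is on the side of $u$ and $\Sg_{\R}(v)$ is on the side of $v$. For labeled vertices $x$ and $y$ on these respective sides,
$$d(x,y)=d(x,u)+d(u,v)+d(v,y)\geq\rho(u)+d(u,v)+\rho(v)=d(\Sg_{\R}(u),\Sg_{\R}(v)).$$
If equality holds, then $\R(\Sg_{\R}(u))\leq\R(x)$ and $\R(\Sg_{\R}(v))\leq\R(y)$. Thus $\{\Sg_{\R}(u),\Sg_{\R}(v)\}$ is the first edge of this cut, and belongs to $M_{\R}$. Hence $M_{\R}$ contains all $n-1$ edges of $M_{\sigma}$.

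$(ii)$. Whenever a hidden vertex $h$ has a tight neighbor $u$ in another cell, direct the corresponding edge of $M_{\sigma}$ from $\Sg_{\sigma}(h)$ to $\Sg_{\sigma}(u)$. Each edge of $M_{\sigma}$ comes from a single edge of $T$, and $\rho(h)>\rho(u)$, so no edge receives both directions. As $M_{\sigma}$ is a tree, there is no directed cycle. Let $\R$ be a topological order, which takes $O(n)$ time to find.

We show that $\Sg_{\R}(v)=\Sg_{\sigma}(v)$ by induction on $\rho(v)$. This holds for labeled vertices. The labeled vertices that are nearest to a hidden vertex $h$ are exactly those that are nearest to some tight neighbor of $h$. By induction, $\Sg_{\R}(h)$ is the first of the vertices $\Sg_{\sigma}(u)$ with $u$ tight for $h$. The vertex $\Sg_{\sigma}(h)=\Sg_{\sigma}(\sigma(h))$ is one of them, and it precedes the others by the choice of $\R$. This completes the induction, and part $(i)$ gives $M_{\R}=M_{\sigma}$.
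\end{proof}

\subsection{Ranking by $\delta_{\max}$ can create large vertex groups}
By Lemma \ref{lem:lex}, a vertex $l$ attains the degree $\delta_{\max}(l)$ when it is ranked first. If all hidden vertices have degree three, then Lemma \ref{lem:selection} and equation (\ref{eq:degree}) show that $\delta_{\max}(l)$ is $\deg_{T}(l)$ plus the number of hidden vertices to which $l$ is nearest.

A \emph{comb} with labeled foot $x$ consists of a path $x,h_{1},\dots,h_{m}$ of unit edges in which each $h_{i}$ is hidden, a labeled tooth $y_{i}$ joined to each $h_{i}$ by an edge of length $i$, and one more labeled vertex joined to $h_{m}$ by an edge of length $m+1$. The labeled vertices nearest to $h_{i}$ are $x,y_{1},\dots,y_{i}$. Let $T$ consist of this comb and, for each $i$, a new comb with foot $y_{i}$. Then $n=(m+1)^{2}+1$.

We have $\delta_{\max}(x)=m+1$ and $\delta_{\max}(y_{i})\geq m+3$. A ranking by increasing $\delta_{\max}$ therefore makes $x$ the surrogate of all of $h_{1},\dots,h_{m}$, and gives it degree $m+1=\sqrt{n-1}$. If instead each hidden vertex selects its own tooth, we obtain a VRMST of maximum degree three.

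\section{Constructing an optimal VRMST from tree-additive distances}
The algorithm in subsection \ref{ssec:additive} rests on two lemmas, one for each objective.

\subsection{Minimizing the number of leaves without increasing the maximum degree}
Let $\lambda(T)$ be the number of leaves of $T$. Call a hidden vertex \emph{marked} if one of its tight neighbors is a leaf of $T$, and let $\mu(T)$ be the number of marked vertices. The idea of using such leaves as surrogates is due to \cite{KL2017a}. We show that doing so never conflicts with a bound on the degrees.

\begin{lemma}\label{lem:leaves}
Let $\sigma$ be a selection.
\begin{enumerate}[(i)]
\item $M_{\sigma}$ has at least $\lambda(T)-\mu(T)$ leaves, with equality if every marked vertex selects a leaf of $T$.
\item If $h$ is marked and $\sigma(h)$ is not a leaf, then changing $\sigma(h)$ to a tight leaf does not increase the maximum degree of $M_{\sigma}$.
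\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$. By equation (\ref{eq:degree}), $l$ is a leaf of $M_{\sigma}$ if and only if it is a leaf of $T$ that no hidden vertex selects. Only marked vertices can select leaves, and different vertices cannot select the same leaf.

$(ii)$. Let $l$ be the tight leaf. Its only neighbor $h$ does not select it, so its cell is $\{l\}$. Let $U$ be the set of vertices from which following $\sigma$ leads through $h$, including $h$ itself. The change moves $U$ to the cell of $l$ and moves nothing else. The new load of that cell is $\omega(U)+1$. The old cell of $h$ contained both $U$ and $\sigma(h)\notin U$, so its load was at least $\omega(U)+1$.
\end{proof}

\subsection{Finding a selection that obeys a degree bound}
We use a bottom-up computation of the kind that is customary in tree partitioning \citep{Kundu1977}.

\begin{lemma}\label{lem:dp}
Given $T$, $\rho$ and an integer $D$, one can find in $O(n)$ time a selection $\sigma$ such that $M_{\sigma}$ has maximum degree at most $D$, or determine that there is none.
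\end{lemma}

\begin{proof}
Root $T$ at a labeled vertex $x_{0}$, and let $T_{v}$ be the subtree rooted at $v$. Suppose that each hidden vertex of $T_{v}$ selects a tight neighbor in $T$. The selected edges inside $T_{v}$ divide $T_{v}$ into connected pieces. Call the choice \emph{admissible} if every piece has load at most $D$. Let $A(v)$ be the least load of the piece containing $v$ over the admissible choices in which $v$ does not select its parent. Let $P(v)$ be the same minimum over those in which it does. An empty minimum is $\infty$. By equation (\ref{eq:degree}), the required selection exists if and only if $A(x_{0})<\infty$.

Put $\gamma(c)=0$ if $A(c)<\infty$, and $\gamma(c)=P(c)$ otherwise. Let $W(v)=\omega(v)+\sum_{c}\gamma(c)$, where $c$ ranges over the children of $v$. Write $[y]=y$ if $y\leq D$, and $[y]=\infty$ otherwise. We claim that
\begin{align*}
A(v)&=\begin{cases}[W(v)]&\text{if $v$ is labeled,}\\
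[W(v)+\min\{A(c):c\text{ is a tight child of }v\}]&\text{if $v$ is hidden,}\end{cases}\\
P(v)&=\begin{cases}[W(v)]&\text{if $v$ is hidden and its parent is tight for $v$,}\\
\infty&\text{otherwise.}\end{cases}
\end{align*}
Once the choice at $v$ is fixed, the subtrees of its children can be optimized independently. Consider a child $c$ that $v$ does not select. If $c$ does not select $v$, which is possible exactly when $A(c)<\infty$, then it adds nothing to the piece of $v$. If $c$ selects $v$, then the least it can add is $P(c)$. Its best contribution is thus $\gamma(c)$. Now consider a child $c$ that $v$ selects. Then $\rho(c)<\rho(v)$, so $c$ cannot select $v$ and $P(c)=\infty$. Its best contribution is $A(c)$, which equals $\gamma(c)+A(c)$. This proves the claim.

The recurrences are evaluated in one pass from the leaves to the root. A second pass recovers the minimizing choices.
\end{proof}

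\subsection{Minimizing both objectives}\label{ssec:additive}
Algo. \ref{algo:additive} first minimizes the maximum degree and then removes unnecessary leaves.

\medskip
\begin{algorithm}[H]
\caption{VRMST with the fewest leaves and the smallest maximum degree}
\label{algo:additive}
\KwIn{A distance graph $G$ with tree-additive distances}
Reconstruct the phylogenetic tree $T$\;\label{line:reconstruct}
Compute $\rho$, and the tight neighbors of each hidden vertex\;
Find by binary search the least $D\leq n-1$ for which Lemma \ref{lem:dp} gives a selection, and let $\sigma$ be this selection\;\label{line:search}
\For{each marked vertex $h$ such that $\sigma(h)$ is not a leaf}{
$\sigma(h)\leftarrow$ a leaf that is tight for $h$\;
}
Compute a ranking $\R$ from $\sigma$ by Lemma \ref{lem:selection} $(ii)$\;
\KwOut{$M_{\sigma}$ and $\R$}
\end{algorithm}
\medskip

\begin{thm}\label{thm:additive}
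Let the distances of $G$ be additive in a phylogenetic tree $T$ of maximum degree $\Delta$. Algo. \ref{algo:additive} returns a VRMST, together with a ranking that produces it, which has both the fewest leaves and the smallest maximum degree among all VRMSTs of $G$. The number of its leaves is $\lambda(T)-\mu(T)$. Given random access to the distances, the running time is $O(n\Delta\log_{\Delta}n)$, which is always $O(n^{2})$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:selection}, optimizing over VRMSTs is the same as optimizing over selections. After line \ref{line:search}, the maximum degree of $M_{\sigma}$ is smallest possible. By Lemma \ref{lem:leaves} $(ii)$, each step of the loop preserves this property. After the loop, $M_{\sigma}$ attains the lower bound in Lemma \ref{lem:leaves} $(i)$. The running time is derived in the next subsection.
\end{proof}

\subsection{Running time of Algorithm \ref{algo:additive}}
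For line \ref{line:reconstruct} we use the following result of \cite{Brodal2001}. Consider an unknown rooted tree with $n$ leaves in which every internal vertex has at least two children, and let $b$ be the largest number of children. The tree can be reconstructed in $O(nb\log_{b}n)$ time from constant-time queries that return the rooted topology of three given leaves.

Root $T$ at a labeled vertex $x_{0}$. To each labeled vertex that has a child, attach a new leaf by an edge of length zero, and move the label to that leaf. The resulting tree has $n$ leaves, and each internal vertex has between $2$ and $\Delta+1$ children. The lowest common ancestor of leaves $x$ and $y$ is at distance
\begin{equation}\label{eq:lca}
\tfrac12\bigl(d(x_{0},x)+d(x_{0},y)-d(x,y)\bigr)
\end{equation}
from the root. Edges between internal vertices have positive length, so a query is answered by comparing three of these numbers. Once the topology is known, formula (\ref{eq:lca}) gives the depth of each internal vertex from two leaves below different children. The depth of a leaf $x$ is $d(x_{0},x)$. We obtain all edge lengths in $O(n)$ further time, and contracting the edges of length zero gives $T$.

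Line \ref{line:reconstruct} thus takes $O(n\Delta\log_{\Delta}n)$ time. Two traversals of $T$ compute $\rho$, line \ref{line:search} takes $O(n\log n)$ time, and the remaining lines take $O(n)$ time. For $2\leq\Delta\leq n$, the ratio $\Delta/\log\Delta$ is $\Omega(1)$ and $O(n/\log n)$. This proves the time bounds in Theorem \ref{thm:additive}.

These bounds are optimal even for the task of finding any MST. Theorem 1.1 of \cite{Bastide2023} implies that, for each $b\geq2$ and all $n$ that are sufficiently large in terms of $b$, reconstructing $n$-vertex trees with unit edges and maximum degree $b+1$ requires at least $\frac{1}{50}bn\log_{b}n$ distance queries. Such a tree, with all vertices labeled, is the only MST of its distance graph. So $\Omega(n\Delta\log_{\Delta}n)$ entries must be read when $\Delta\geq3$ and $n$ is large in terms of $\Delta$.

If the degree is unrestricted, run a deterministic algorithm on the star with a hidden center and $n\geq4$ unit edges, in which all distances are two. Suppose that some pair $\{x,y\}$ is neither read nor output. Lowering $d(x,y)$ to one keeps the distances additive, since $x$, $y$ and the center can be joined to a new hidden vertex by edges of length $1/2$. Every MST now contains $\{x,y\}$, but the output does not change. Hence at least $\binom{n}{2}-(n-1)$ entries must be read.

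\section{Constructing an MLVRMST from arbitrary distances}
From now on no assumption is made on the weights. A tree with few leaves has few possible degree vectors, so it suffices to recognize which of these vectors belong to VRMSTs.

\subsection{Recognizing the degree vectors of VRMSTs}
Given $t:V\to\{1,\dots,n-1\}$, the procedure $\textsc{Realize}(t)$ builds a list $\pi$ of vertices, which is empty at first. In each round it \emph{tests} every vertex $v\notin\pi$. To do so, it takes any ranking $\R$ that begins with $\pi$ followed by $v$, computes $M_{\R}$, and checks whether $\deg_{M_{\R}}(v)=t(v)$. If some vertex passes the test, then any one such vertex is appended to $\pi$. Otherwise the procedure fails. After $n$ successful rounds it returns $\pi$ as a ranking.

\begin{lemma}\label{lem:realize}
$\textsc{Realize}(t)$ runs in $O(n^{4})$ time and has the following properties.
\begin{enumerate}[(i)]
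\item If it returns a ranking $\pi$, then $M_{\pi}$ has degree vector $t$.
\item If some VRMST has degree vector $t$, then it does not fail.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $n^{2}$ tests, and each takes $O(n^{2})$ time.

$(i)$. For a list $\pi=(v_{1},\dots,v_{i})$, let $\mathcal{F}(\pi)$ be the set of MSTs $M$ for which $(\deg_{M}(v_{1}),\dots,\deg_{M}(v_{i}))$ is lexicographically largest. By Lemma \ref{lem:lex}, the degree that is computed in the test of $v$ is
$$m_{v}=\max\{\deg_{M}(v):M\in\mathcal{F}(\pi)\},$$
regardless of how the ranking is completed. Appending $v$ restricts $\mathcal{F}(\pi)$ to the trees in which $v$ has degree $m_{v}$, and $v$ is appended only if $m_{v}=t(v)$. By induction, at all times
\begin{equation}\label{eq:invariant}
\mathcal{F}(\pi)=\{M:M\text{ is an MST and }\deg_{M}(u)=t(u)\text{ for all }u\in\pi\}.
\end{equation}
When $\pi$ is complete, Lemma \ref{lem:lex} gives $M_{\pi}\in\mathcal{F}(\pi)$.

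$(ii)$. Let $t$ be the degree vector of $M^{*}=M_{\R^{*}}$. Consider any round, and let $v$ be the first vertex in $\R^{*}$ that is not in $\pi$. By equation (\ref{eq:invariant}) we have $M^{*}\in\mathcal{F}(\pi)$, so $m_{v}\geq t(v)$. All vertices that precede $v$ in $\R^{*}$ are in $\pi$, so each $M\in\mathcal{F}(\pi)$ has the same degrees as $M^{*}$ at these vertices. Lemma \ref{lem:lex}, applied to $\R^{*}$, gives $\deg_{M}(v)\leq t(v)$. Hence $m_{v}=t(v)$, and $v$ passes the test.
\end{proof}

\subsection{Searching the degree vectors}
\begin{algorithm}[H]
\caption{MLVRMST for arbitrary distances}
\label{algo:general}
\KwIn{A distance graph $G=(V,E)$}
\For{$j=2,\dots,n-1$}{
\For{each $t:V\to\{1,\dots,n-1\}$ with sum $2n-2$ and exactly $j$ entries equal to one}{
\If{$\textsc{Realize}(t)$ returns a ranking $\R$}{
\Return $M_{\R}$ and $\R$\;
}
}
}
\end{algorithm}
\medskip

\begin{thm}\label{thm:general}
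For every distance graph $G$, Algo. \ref{algo:general} returns an MLVRMST and a ranking that produces it. If this tree has $k$ leaves, then the running time is $O(n^{2k+2})$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:realize}, iteration $j$ returns a tree if and only if there is a VRMST with $j$ leaves, and the returned tree has $j$ leaves. The output is therefore optimal.

A vector in iteration $j$ is specified by choosing the $j$ leaves and distributing an excess of $j-2$ over the other $n-j$ vertices. There are $\binom{n}{j}\binom{n-3}{j-2}\leq n^{2j-2}$ such vectors, and they can be listed in $O(n)$ time each. The total time is $O\bigl(n^{4}\sum_{j=2}^{k}n^{2j-2}\bigr)=O(n^{2k+2})$.
\end{proof}

\section{Computational complexity for arbitrary distances}
Algo. \ref{algo:general} guesses about $k$ leaves and about $k$ vertices with positive excess. We now construct instances in which each of these guesses, apart from a constant number, encodes a separate choice of an input of a circuit.

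\subsection{Encoding a monotone circuit as a distance graph}
Let $p\geq1$ and $N\geq2$. Consider a circuit $C$ whose inputs are divided into groups $I_{0},\dots,I_{2p}$ of size $N$. Each gate is an AND or an OR of two predecessors, which may coincide. The output $o$ is a gate and is not a predecessor of any gate. Inputs may be unused. A \emph{satisfying transversal} is a set $S$ with exactly one input from each group, such that $o$ is true when exactly the inputs in $S$ are true.

The $p$ groups $I_{2},I_{4},\dots,I_{2p}$ and their inputs are of \emph{type B}. The other $p+1$ groups and their inputs are of \emph{type A}. We construct a distance graph $G_{C}$ as follows.

\paragraph{The spine.} There is a \emph{switch} for each gate and each input, and there are two further switches $\beta$ and $\varphi$. From left to right the order is: $\beta$, $\varphi$, the gates, and the inputs of $I_{0},\dots,I_{2p}$. The first gate is $o$, and each gate is to the left of its predecessors. A switch $e$ has four vertices $\ell'_{e},\ell_{e},r_{e},r'_{e}$, in this order. We call $\ell_{e},r_{e}$ its \emph{terminals}, $\ell'_{e},r'_{e}$ its \emph{guards}, and $\{\ell_{e},r_{e}\}$ its \emph{main edge}. The \emph{spine} is the path through all these vertices from left to right, extended by one vertex at each end. All edges of the spine other than the main edges have weight zero.

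\paragraph{Hubs and keys.} For each group $I_{g}$ add a \emph{hub} vertex $z_{g}$. For each group $I_{g}=\{e_{1},\dots,e_{N}\}$ of type B, add $2N$ vertices that form a path
$$z_{g-2},\ q_{e_{1}},\ a_{e_{1}},\ q_{e_{2}},\ a_{e_{2}},\ \dots,\ q_{e_{N}},\ a_{e_{N}},\ z_{g-1}.$$
All edges of this path other than the edges $\{q_{e},a_{e}\}$ have weight zero. Thus every hub except $z_{2p}$ has exactly one edge of weight zero. For an input $e$ of type A, put $a_{e}=\ell'_{e}$. For both types, $a_{e}$ is called the \emph{key} of $e$.

\paragraph{Requirements.} Each terminal \emph{requires} one or two other switches.
\begin{itemize}
\item Both terminals of an AND gate require both predecessors of the gate.
\item The left terminal of an OR gate requires the first predecessor, and the right terminal requires the second.
\item Both terminals of $\beta$, and both terminals of each input, require $\varphi$.
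\item The terminal $\ell_{\varphi}$ requires $\beta$, and $r_{\varphi}$ requires $o$.
\end{itemize}
The switch $\varphi$ feeds the output of the circuit back to its inputs. This device is familiar from W[P]-hardness proofs for propagation problems; see, e.g., \cite{Blasius2023}.

\paragraph{Weight classes.} We define the following pairwise disjoint classes of edges.
\begin{itemize}
\item For each switch $e$, the class $E_{e}$ contains the main edge of $e$. For each terminal $x$ that requires $e$ it contains a \emph{wire}, which is $\{x,r'_{e}\}$ if $x$ is to the left of $e$, and $\{x,\ell'_{e}\}$ otherwise. If $e$ is an input, then it also contains the \emph{bypass} $\{a_{e},r_{e}\}$.
\item For each group $I_{g}$, let $H_{g}=\{\{z_{g},\ell_{e}\}:e\in I_{g}\}$.
\item For each group $I_{g}$ of type B, let $Q_{g}=\{\{q_{e},a_{e}\}:e\in I_{g}\}$.
\end{itemize}
The classes receive the weights $1,2,3,\dots$ in the following order. First comes $E_{\beta}$, followed by the classes of the gates from left to right. Then, for $g=0,\dots,2p$ in turn, come $Q_{g}$ (if $I_{g}$ is of type B), the classes $E_{e}$ for $e\in I_{g}$ from left to right, and $H_{g}$. The last class is $E_{\varphi}$. All remaining pairs of vertices receive the next larger weight.

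If $C$ has $s$ gates, then $G_{C}$ has $O(s+pN)$ vertices.

\begin{lemma}\label{lem:structure}
For each ranking $\R$ of the vertices of $G_{C}$, the tree $M_{\R}$ consists of all edges of weight zero, the first edge of each class $E_{e}$ and of each class $H_{g}$, and all but the last edge of each class $Q_{g}$.
\end{lemma}

\begin{proof}
We follow Kruskal's algorithm. The edges of weight zero form a forest, so all of them are accepted. The components of this forest are the \emph{segments} into which the main edges cut the spine, the zero-weight edges of the paths between hubs, and the vertex $z_{2p}$. Both edges of $E_{\beta}$ join the first two segments.

Call the current component of $r_{\varphi}$ the \emph{body}. It starts as the third segment, and each later class enlarges it as follows.

Let $e$ be a gate or an input. When $E_{e}$ is reached, the part of the spine that is in the body runs from $r_{\varphi}$ to $\ell_{e}$. It includes every terminal that requires $e$. If $e$ is an input, then its key is also in the body; for type B this is because $Q_{g}$ has been processed. So every edge of $E_{e}$ joins the body to the segment that contains $r_{e}$ and $r'_{e}$, and only the first is accepted.

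Every edge of $H_{g}$ joins the body to the zero-weight component of $z_{g}$, which no earlier class meets. Again only the first is accepted.

When $Q_{g}$ is reached, the body contains $z_{g-2}$ and $z_{g-1}$, and hence $q_{e_{1}}$ and $a_{e_{N}}$. The $N$ edges of $Q_{g}$ form one cycle through the body and the $N-1$ components $\{a_{e_{j}},q_{e_{j+1}}\}$. All but the last are accepted.

Finally, every edge of $E_{\varphi}$ joins the union of the first two segments to the body, which by now contains all other vertices. The first of these edges completes the tree.
\end{proof}

\subsection{Relating the number of leaves to satisfying transversals}
\begin{lemma}\label{lem:reduction}
The following statements hold.
\begin{enumerate}[(i)]
\item If $C$ has a satisfying transversal, then $G_{C}$ has a VRMST with $p+3$ leaves.
\item If $G_{C}$ has a VRMST with at most $p+3$ leaves, then $C$ has a satisfying transversal.
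\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$. Let $S$ be a satisfying transversal, and evaluate $C$ on $S$. Let $\R$ list the vertices in the following order.
\begin{enumerate}[1.]
\item The vertices $q_{e}$, for the inputs $e\notin S$ of type B.
\item The keys $a_{e}$, for $e\in S$.
\item For each true gate, from right to left, one of its terminals that requires only true gates and inputs.
\item The terminal $r_{\varphi}$.
\item The terminals $\ell_{e}$ for $e\in S$, then $\ell_{e}$ for the other inputs, and then $\ell_{\beta}$.
\item For each false gate $e$, from right to left, the terminal $\ell_{e}$.
\item All remaining vertices.
\end{enumerate}
The \emph{leader} of a switch $e$ is its key if $e\in S$. Otherwise it is the unique terminal of $e$ that is listed in steps 3--6.

An edge of $E_{e}$ can only meet terminals and guards of $e$, the key of $e$, and terminals that require $e$. The leader of $e$ precedes the other vertices of the first three kinds. It also precedes each terminal that requires $e$. Indeed, a terminal in step 3 requires only inputs in $S$ and true gates further to the right; $r_{\varphi}$ requires the true gate $o$; the terminals in step 5 require only $\varphi$; and a terminal in step 6 requires only inputs and gates further to the right.

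So the leader is the first vertex that meets $E_{e}$. It meets exactly one edge of $E_{e}$, which is the bypass if $e\in S$ and the main edge otherwise. Here we use that all wires in the class of an input $e$ end at $r'_{e}$. By Lemma \ref{lem:structure}, this edge is in $M_{\R}$.

Now let $S\cap I_{g}=\{e\}$. The first vertex that meets $H_{g}$ is $\ell_{e}$, so $M_{\R}$ contains $\{z_{g},\ell_{e}\}$. If $I_{g}$ is of type B, then step 1 makes $\{q_{e},a_{e}\}$ the last edge of $Q_{g}$, so this edge is omitted.

We can now read off the leaves. For $e\in S$, the missing main edge is replaced at $\ell_{e}$ by the edge to the hub, and at $r_{e}$ by the bypass. If $e$ is of type B, then the bypass also replaces $\{q_{e},a_{e}\}$ at $a_{e}$. Every hub other than $z_{2p}$ has degree two. The leaves are therefore the two ends of the spine, the hub $z_{2p}$, and the $p$ vertices $q_{e}$ with $e\in S$ of type B.

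$(ii)$. Let $M_{\R}$ have at most $p+3$ leaves, so that its total excess is at most $p+1$. Call a switch \emph{intact} if its main edge is in $M_{\R}$, and \emph{broken} otherwise.

We first locate the broken switches. Each guard has two edges of weight zero. If the edge of $M_{\R}$ in $E_{e}$ is a wire, or the bypass of an input of type A, then a guard of $e$ has positive excess.

For a group $I_{g}$ of type A, let $Z_{g}$ be the set of terminals and guards of its inputs. If one of these inputs is broken, then $Z_{g}$ has positive excess. If none is broken, then the terminal $\ell_{e}$ that is adjacent to $z_{g}$ has degree at least three, so $Z_{g}$ again has positive excess. These $p+1$ sets are disjoint. Hence each has excess exactly one, and all vertices outside them have degree at most two.

It follows that each group of type A has at most one broken input, and that $\beta$, $\varphi$ and all gates are intact. It also follows that $M_{\R}$ contains the bypass of every broken input $e$ of type B. The key $a_{e}$ then has this bypass and an edge of weight zero, so $\{q_{e},a_{e}\}$ is not in $M_{\R}$. Only one edge of each class $Q_{g}$ is omitted. Thus each group of type B also has at most one broken input.

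Let $S$ be the set of broken inputs. We show that $S$ satisfies $C$. For a switch $e$, put $\tau(e)=\min\{\R(\ell_{e}),\R(r_{e})\}$. If $e$ is intact and $x$ requires $e$, then the main edge of $e$ precedes the wire from $x$, so $\tau(e)\leq\R(x)$. Since $x$ is not a terminal of $e$, the inequality is strict:
\begin{equation}\label{eq:wire}
\tau(e)<\R(x)\quad\text{whenever $e$ is intact and $x$ requires $e$.}
\end{equation}
In particular, $\tau(\varphi)<\tau(e)$ for every input $e$. Also $\tau(\varphi)<\tau(\beta)<\R(\ell_{\varphi})$, which implies $\tau(\varphi)=\R(r_{\varphi})>\tau(o)$.

We claim that every gate $e$ with $\tau(e)<\tau(\varphi)$ is true on $S$, and use induction on $\tau(e)$. Let $x$ be the earlier terminal of $e$, and let $f$ be a switch that $x$ requires. If $f$ is broken, then $f\in S$. If $f$ is intact, then (\ref{eq:wire}) gives $\tau(f)<\tau(e)<\tau(\varphi)$. In this case $f$ is not an input, so it is a gate and is true by induction. Thus all switches that $x$ requires are true, which makes $e$ true.

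The claim applies to $o$. Since $C$ is monotone, adding to $S$ one input from each group that it misses gives a satisfying transversal.
\end{proof}

\subsection{Hardness of the decision problem}
We use the following known problem. Given a monotone circuit and an integer $\kappa\geq1$, decide whether the circuit can be satisfied by setting at most $\kappa$ variables to true. It is NP-hard because it contains vertex cover, and it is W[P]-complete with parameter $\kappa$ \citep{Abrahamson1995,Flum2006}. The strong exponential time hypothesis (SETH; \cite{Impagliazzo2001}) states that there is no $c<2$ such that, for every fixed clause width, satisfiability of CNF formulas with $\nu$ variables can be decided in $O(c^{\nu})$ time.

\begin{thm}\label{thm:hard}
Consider the problem of deciding whether a distance graph on $n$ vertices has a VRMST with at most $k$ leaves.
\begin{enumerate}[(i)]
\item The problem is NP-complete, and it is W[P]-complete with parameter $k$.
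\item If SETH holds, then for every fixed $k\geq4$ and $\delta>0$ it cannot be solved in $O(n^{2k-5-\delta})$ time.
\end{enumerate}
For each fixed rational $\varepsilon\in(0,1]$, both statements remain true if all distances are required to lie in $[1,1+\varepsilon]$.
\end{thm}

\begin{proof}
$(i)$. A ranking is a certificate, so the problem is in NP. The degree vector of a tree with at most $k$ leaves can be described with $O(k\log n)$ bits, and it can be checked in polynomial time by Lemma \ref{lem:realize}. A problem that is solvable in polynomial time with $O(k\log n)$ nondeterministic bits belongs to W[P] \citep{Flum2006}.

For hardness, take a monotone circuit with $N\geq2$ variables and an integer $\kappa\leq N$. We may assume that it has no constants, that all gates have two predecessors, and that the output is a gate that feeds no other gate. Put $p=\kappa$, and let each of the $2p+1$ groups contain one copy of each variable. Replace each variable by the OR of its copies in the first $\kappa$ groups, and leave the other groups unused. The sets of variables that transversals make true are exactly the nonempty sets of size at most $\kappa$, and the empty set does not satisfy the circuit. Lemma \ref{lem:reduction} now gives a polynomial time reduction with $k=\kappa+3$. This proves both hardness claims.

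$(ii)$. We split the variables into blocks, as \cite{Patrascu2010} do for dominating set. We may assume that $\delta\leq1$. Put $p=k-3$ and $b=2p+1=2k-5\geq3$. Consider a CNF formula with $\nu$ variables and $m$ nonempty clauses. After adding fewer than $b$ dummy variables, divide the variables into $b$ blocks of size $\lceil\nu/b\rceil$. Each block gives a group with one input for each of its $N=2^{\lceil\nu/b\rceil}$ assignments.

For each clause take the OR of the inputs that satisfy it, and let the output be the AND over all clauses. This circuit $C$ has $O(mbN)$ gates, and it has a satisfying transversal if and only if the formula is satisfiable. Since $k$ is fixed, $G_{C}$ has $n=O(m2^{\nu/b})$ vertices. Its matrix has $n^{2}\leq n^{b-\delta}$ entries. By Lemma \ref{lem:reduction}, an $O(n^{b-\delta})$ time algorithm would decide satisfiability in time $2^{(1-\delta/b)\nu}(m+\nu)^{O(1)}$ for every clause width. This contradicts SETH.

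Finally, the VRMSTs of a graph do not change when a strictly increasing function is applied to its weights. If $w_{\max}$ is the largest weight of $G_{C}$, we may therefore replace each weight $w$ by $1+\varepsilon w/w_{\max}$.
\end{proof}

Distances in $[1,1+\varepsilon]$ satisfy the triangle inequality, and each is within $\varepsilon$ of the corresponding distance in a star with edges of length $1/2$. So, unless P $=$ NP, polynomial time solvability does not extend from tree-additive distances to all metrics that are within a factor $1+\varepsilon$ of them, however small $\varepsilon$ is.

\end{document}
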